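# Loss Detection in Triggered Packet Streams: A Sharp Threshold for Coarsely Slotted Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a triggered packet stream, primary packets arrive as a Poisson process of rate $\lambda$, and each is followed by one secondary packet after an independent delay $Y$. We ask whether a monitor that sees the whole aggregate stream, without identifiers or class labels, can detect the loss of one packet with no false alarms. Suppose that $t\,\mathbb P(Y>t)\to c<\infty$. If $\lambda c<1/4$, the loss is detected almost surely from the packet counts in time slots, however long the slots are. If $\lambda c>1/4$, detection is impossible for all sufficiently long slots. For exact timestamps and a delay density asymptotic to $c/t^2$ with $c>0$, there is also a critical value of $\lambda c$. It lies between $1/4$ and a universal constant, and it comes arbitrarily close to $1/4$ for suitable densities. The proofs combine a parity statistic with a reduction to long-range percolation.

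## I. Introduction

Many communication protocols send packets in pairs without waiting for an acknowledgment. An alarm is followed by a report, or a transmission by a blind replica. Rahnamania, Mandjes, and Ashtiani [1], [2] model such traffic by the $\mathrm{M^T/G/1}$ queue. They emphasize that the aggregate input is not a renewal process, although each of its two classes is Poisson.

The one-to-one pairing suggests a further question. Since every packet has a partner, the traffic carries a built-in parity check. *If one packet is lost, can this be seen from the arrival times of the others?*

When $\mathbb E[Y]<\infty$, there is a simple reason to expect so. The number $N_{\mathrm A}(t)$ of pending secondary packets changes parity at every arrival of either class. The monitor therefore knows $(-1)^{N_{\mathrm A}(t)}$ up to a global sign. This process has mean $e^{-2\lambda\mathbb E[Y]}>0$, so a loss makes its apparent past and future averages disagree in sign. When $\mathbb E[Y]=\infty$, infinitely many packets are pending and the argument has no meaning. We show that the parity check can nevertheless survive, and we locate the point at which it fails for coarsely slotted counts.

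### A. Modeling and Analysis Challenges

The aggregate stream is a Gauss–Poisson process [3]. For exact timestamps, our question is whether it is *deletion singular* or *deletion tolerant* in the sense of Holroyd and Soo [4] and Peres and Sly [5].

The closest results are those of [5] on independently perturbed lattices. On the line, symmetric $\alpha$-stable perturbations give a deletion-tolerant process exactly when $\alpha<1$. In dimension at least three, Gaussian perturbations have a critical variance, whose value is not identified there. That paper also constructs a doubled lattice in which one deletion is detectable and two are not.

The test used in [5] for $\alpha=1$ is a linear statistic. It carries over to triggered streams with visible class labels, where it works at every rate (Proposition 8). Without labels, linear statistics fluctuate at least as much as for a Poisson process, and we need a different test.

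The converse is harder, since every possible test must be excluded. We use the information-percolation comparison of Abbe and Boix-Adserà [6] and Polyanskiy and Wu [7]. It applies to parities, whereas the monitor sees counts or timestamps. Short pairs can hide this extra information, but only where few longer pairs end. We therefore need a bounded-degree version of the inverse-square percolation theorem of Newman and Schulman [8]. We prove it by adapting the renormalization of Duminil-Copin, Garban, and Tassion [9].

The outcome resembles the theorem of Janson and Mossel [10] for broadcasting on trees: a second-moment threshold becomes exact when the observations are sufficiently degraded.

### B. Contributions

- *Detection under general delays:* A loss is detectable at every slot length whenever $\liminf_{t\to\infty}\lambda\mathbb E[\min(Y,t)]/\log t<1/4$.
- *A matching converse:* If $t\,\mathbb P(Y>t)\to c<\infty$ and $\lambda c>1/4$, a loss is undetectable for all sufficiently long slots.
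- *Exact timestamps:* For delay densities asymptotic to $c/t^2$ with $c>0$, there is a positive and finite critical rate. The constant $1/4$ is the best possible in a detection criterion that involves only $\lambda c$.

We do not settle the case $\lambda c=1/4$. Nor do we determine the critical rate of a given delay distribution at a fixed resolution.

### C. Organization

Section II describes the monitoring settings, and Section III gives the model and results. Section IV constructs the tests, and Section V proves the impossibility results. Section VI concludes. The percolation estimate is proved in the Appendix.

## II. Applications in Communication

### A. Monitoring Encrypted Traffic

If packets are encrypted and padded to equal length, an intermediate monitor may see only their arrival times. It cannot tell an original from a replica. This is our exact-timestamp model.

### B. Periodically Polled Counters

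A gateway may report only the number of packets received in each polling interval. This is our slotted model. Below the threshold, one bit per interval suffices to reveal a loss, however rarely the counter is read.

In both settings we allow an unlimited observation period. The results concern what can be detected in principle, not how quickly.

## III. System Model and Main Results

### A. Arrival Process and Records

Let $\nu$ be a measure on $\{(s,t)\in\mathbb R^2:s\le t\}$ with locally finite marginals. The *pair process* with intensity $\nu$ is $\sum_{(s,t)\in\Pi}(\delta_s+\delta_t)$, where $\Pi$ is a Poisson process with intensity $\nu$.

Let $Y\ge0$ be finite with law $F$. The aggregate stream $\xi$ is the pair process with intensity $\lambda\,\mathrm ds\,\mathbb P(s+Y\in\mathrm dt)$. Service times play no role.

For a counting measure $\omega$ and $\Delta>0$, the *record* $\omega^\Delta$ is obtained by rounding every point up to a multiple of $\Delta$. It is equivalent to the sequence of slot counts. We put $\omega^0=\omega$ for exact timestamps.

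**Definition 1.** An *alarm* at resolution $\Delta\ge0$ is a measurable set $\mathcal B$ with $\mathbb P(\xi^\Delta\in\mathcal B)=0$.

- A loss is *detectable* if, for some alarm, almost surely $(\xi-\delta_x)^\Delta\in\mathcal B$ for every packet $x$ of $\xi$.
- A loss is *undetectable* if, for every alarm, almost surely $(\xi-\delta_x)^\Delta\notin\mathcal B$ for every packet $x$ of $\xi$.

Fix any measurable rule for selecting the lost packet. In the first case, the intact and damaged records have singular laws. In the second, the damaged law is absolutely continuous with respect to the intact law. Tests whose false-alarm probabilities tend to zero then have detection probabilities that also tend to zero.

Undetectability at $\Delta=0$ implies undetectability at every resolution. Detectability at any resolution implies detectability at $\Delta=0$. The symbols $\ll$, $\perp$, and $d_{\rm TV}$ below refer to laws.

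### B. Main Results

Write $m(t)=\mathbb E[\min(Y,t)]$.

**Theorem 1.** *If*
$$\liminf_{t\to\infty}\frac{\lambda m(t)}{\log t}<\frac14,$$
*then a loss is detectable at every resolution $\Delta\ge0$. For $\Delta>0$, the parities of the slot counts suffice.*

**Theorem 2.** *Suppose that some measure $\Lambda\le\lambda F$ satisfies*
$$\frac14<\liminf_{t\to\infty}t\,\Lambda(t,\infty)\le\limsup_{t\to\infty}t\,\Lambda(t,\infty)<\infty.$$
*Then a loss is undetectable for all sufficiently large $\Delta$. Moreover, $d_{\rm TV}(\xi^\Delta+\delta_\Delta,\xi^\Delta)\to0$ as $\Delta\to\infty$.*

If $t\,\mathbb P(Y>t)\to c<\infty$, then $m(t)/\log t\to c$. Taking $\Lambda=\lambda F$, we see that the two theorems meet at $\lambda c=1/4$.

**Theorem 3.** *Suppose that $Y$ has a density $f$.*

1. *There is a universal constant $a^*<\infty$ such that a loss is undetectable at $\Delta=0$ whenever $\liminf_{t\to\infty}\lambda t^2f(t)>a^*$.*
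2. *For each $a>1/4$ there is $w<\infty$ such that a loss is undetectable at $\Delta=0$ whenever $\lambda f\ge w$ on $(0,2)$ and $\lambda f(t)\ge a/t^2$ for $t\ge2$.*

Taking equalities in part 2 gives a stream with $\lambda c=a$. Hence the constant in Theorem 1 cannot be increased, even for exact timestamps.

**Corollary 4.** *Suppose that $f(t)\sim c/t^2$ with $0<c<\infty$. For each $\Delta\ge0$ there is $\lambda_*(\Delta)$ such that a loss is detectable for $\lambda<\lambda_*(\Delta)$ and undetectable for $\lambda>\lambda_*(\Delta)$. Furthermore,*
$$\frac1{4c}\le\lambda_*(\Delta)\le\frac{a^*}{c},\qquad\lim_{\Delta\to\infty}\lambda_*(\Delta)=\frac1{4c}.$$

For example, let $\mathbb P(Y>t)=(1+t)^{-\alpha}$. If $\alpha>1$, a loss is detectable at every rate and resolution, as it is for the exponential delays of [1]. If $0<\alpha<1$, it is undetectable at every rate and resolution. If $\alpha=1$, the answer depends on the rate.

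### C. Basic Properties of Pair Processes

We use Mecke's formula [11, Thm. 4.1]: for measurable $\Psi\ge0$,
$$\mathbb E\sum_{z\in\Pi}\Psi(\Pi,z)=\int\mathbb E[\Psi(\Pi+\delta_z,z)]\,\nu(\mathrm dz).$$
Let $\zeta$ be the pair process with intensity $\nu$. Inserted points are always independent of the process. The following two properties will be used repeatedly.

**(P1)** Let $\zeta'$ have intensity $\nu'\le\nu$. Then $\zeta$ is distributed as $\zeta'$ plus an independent process. Consequently $\zeta'+\delta_U\ll\zeta'$ implies $\zeta+\delta_U\ll\zeta$, and $d_{\rm TV}(\zeta+\delta_U,\zeta)\le d_{\rm TV}(\zeta'+\delta_U,\zeta')$.

**(P2)** If the law of $(U,U')$ is absolutely continuous with respect to $\nu$, then $\zeta+\delta_U+\delta_{U'}\ll\zeta$. This follows by taking $\Psi$ to be the indicator of a null event of $\zeta$.

**Lemma 5.** *Let $U$ be uniform on a bounded interval. A loss is undetectable at resolution $\Delta$ if and only if $(\xi+\delta_U)^\Delta\ll\xi^\Delta$. It is detectable if $(\xi+\delta_U)^\Delta\perp\xi^\Delta$.*

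*Proof.* Deleting a packet leaves its partner and all other pairs. Both marginals of the pair intensity are $\lambda$ times Lebesgue measure. Mecke's formula therefore gives, for every measurable $\mathcal B$,
$$\mathbb E\sum_{x\in\xi}\mathbf 1\{(\xi-\delta_x)^\Delta\in\mathcal B\}=2\lambda\int_{\mathbb R}\mathbb P\big((\xi+\delta_u)^\Delta\in\mathcal B\big)\,\mathrm du.\tag{1}$$
Translates of alarms are alarms, where we translate by multiples of $\Delta$ if $\Delta>0$. Thus the integral vanishes for all alarms if and only if its restriction to one interval does. This proves the first claim.

For the second, take an alarm that contains $(\xi+\delta_U)^\Delta$ almost surely. A countable union of its translates contains $(\xi+\delta_u)^\Delta$ almost surely for almost every $u\in\mathbb R$. Apply (1) to the complement of this union. ∎

The next lemma is an analogue of the zero–one law for perturbed lattices in [5, Prop. 1.5].

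**Lemma 6.** *Let $\nu$ be invariant under a time shift by $h>0$. Let $U_j-jh$, $j\ge0$, be independent copies of a random variable $U$. Suppose that the law of $(U_0,U_j)$ is absolutely continuous with respect to $\nu$ for infinitely many $j$. Then either $\zeta+\delta_U\perp\zeta$ or $\zeta+\delta_U\ll\zeta$.*

*Proof.* Let $\varphi$ be the density of the absolutely continuous part of the law of $\zeta+\delta_U$ with respect to that of $\zeta$. Its translate $\varphi_j$ is the corresponding density for $\zeta+\delta_{U_j}$. Suppose the laws are not singular, so that $\mathbb P(\varphi(\zeta)>0)>0$.

Take $\mathcal B$ with $\mathbb P(\zeta\in\mathcal B)=0$, and put $\psi(\omega)=\mathbb P(\omega+\delta_{U_0}\in\mathcal B)$. By (P2), for infinitely many $j$,
$$0=\mathbb E[\psi(\zeta+\delta_{U_j})]\ge\mathbb E[\psi(\zeta)\varphi_j(\zeta)].$$
Grouping pairs by the interval $(ih,(i+1)h]$ that contains their first point gives an i.i.d. sequence. The shift is therefore mixing, and
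$$\mathbb E[\psi(\zeta)\mathbf 1\{\varphi_j(\zeta)>0\}]\longrightarrow\mathbb E[\psi(\zeta)]\,\mathbb P(\varphi(\zeta)>0).$$
The left side vanishes infinitely often, so $\mathbb E[\psi(\zeta)]=0$. ∎

## IV. Construction of the Tests

### A. An Averaging Lemma

Let $\mathcal F_r$ be generated by the pairs that are not contained in $[-r,r]$.

**Lemma 7.** *Let $T_n$ be $\mathcal F_{r_n}$-measurable, where $r_n\to\infty$. Suppose that the $T_n$ have a common mean $\bar T$ and are bounded in $L^2$. Then there are deterministic finite convex combinations $\widetilde T_k$ of $\{T_n:n\ge k\}$ that converge almost surely to $\bar T$.*

*Proof.* For $Z\in L^2$, backward martingale convergence and Kolmogorov's zero–one law give $\mathbb E[Z\mid\mathcal F_{r_n}]\to\mathbb E[Z]$ in $L^2$. Hence $\mathbb E[T_nZ]\to\bar T\,\mathbb E[Z]$, so $T_n\to\bar T$ weakly. By Mazur's lemma, we can choose $\widetilde T_k$ with $\|\widetilde T_k-\bar T\|_2\le2^{-k}$. This implies almost sure convergence. ∎

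### B. Proof of Theorem 1

The hypothesis is invariant under rescaling time, so it suffices to treat $\Delta=1$.

The number of pairs with exactly one point in an interval of length $t$ is Poisson with mean $2\lambda m(t)$. Therefore
$$g(t):=\mathbb E\big[(-1)^{\xi(0,t]}\big]=e^{-4\lambda m(t)}.$$
This function is positive and nonincreasing. Put $G(n)=\sum_{k=0}^{n-1}g(k)$. We claim that, for some $\kappa>0$,
$$n\,g(n)\ge\kappa\,G(n)\quad\text{for infinitely many }n.\tag{2}$$
Otherwise, for each $\kappa>0$ we would eventually have $G(n+1)\le(1+\kappa/n)G(n)$, so that $G(n)=O(n^\kappa)$. But by hypothesis $G(n)\ge ng(n)$ exceeds a fixed positive power of $n$ infinitely often. This proves (2).

For $n\ge4$ satisfying (2), put $\ell=\lfloor n/4\rfloor$ and
$$T_n=\frac{\sum_{i,j=\ell+1}^{2\ell}(-1)^{\xi(-i,j]}}{\sum_{i,j=\ell+1}^{2\ell}g(i+j)}.$$
This statistic is a function of the slot parities, and $\mathbb E[T_n]=1$. It is $\mathcal F_\ell$-measurable, since a pair inside $[-\ell,\ell]$ adds two to every exponent. Its denominator is at least $\ell^2g(n)$.

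We now bound its second moment. The product of the numerator terms $(i,j)$ and $(i',j')$ is $(-1)^{\xi(I)+\xi(J)}$. Here $I\subset[-2\ell,-\ell)$ and $J\subset(\ell,2\ell]$ are intervals of lengths $|i-i'|$ and $|j-j'|$.

Let $\nu(I\times J)$ be the mean number of pairs joining $I$ and $J$. The mean number of pairs with exactly one point in $I\cup J$ is $2\lambda m(|I|)+2\lambda m(|J|)-2\nu(I\times J)$. Hence
$$\mathbb E\big[(-1)^{\xi(I)+\xi(J)}\big]=g(|I|)\,g(|J|)\,e^{4\nu(I\times J)}.$$
Since $\nu(I\times J)\le\lambda\ell\,\mathbb P(Y>2\ell)\le\lambda(m(2\ell)-m(\ell))$, we have
$$e^{4\nu(I\times J)}\le\frac{g(\ell)}{g(2\ell)}\le\frac{G(n)}{\ell g(n)}\le\frac8\kappa.$$
Also, $\sum_{i,i'}g(|i-i'|)\le2\ell G(n)$. It follows that
$$\mathbb E[T_n^2]\le\frac8\kappa\left(\frac{2\ell G(n)}{\ell^2g(n)}\right)^2\le4\left(\frac8\kappa\right)^3.$$

Lemma 7 gives combinations $\widetilde T_k\to1$ almost surely. Deleting any one packet changes the sign of $T_n$ for all large $n$, so the limit becomes $-1$. The set of records with $\widetilde T_k\to-1$ is the required alarm. ∎

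*Remark 1.* Deleting $j$ packets gives the limit $(-1)^j$. Under the hypothesis of Theorem 1, the stream outside a bounded interval therefore determines the parity of the number of packets inside it.

### C. Comparison with Labeled Records

The transition disappears if the monitor records the two classes separately. The proof follows the Cauchy-lattice argument of [5, Lemma 4.1].

**Proposition 8.** *If $\sup_t t\,\mathbb P(Y>t)<\infty$, a loss is detectable from class-specific slot counts for every $\lambda$ and every $\Delta>0$.*

*Proof.* Take $\Delta=1$ and $\phi_n(t)=\min\{1,(2-|\lceil t\rceil|/n)^+\}$. The statistic $T_n=\sum_{(s,t)\in\Pi}(\phi_n(s)-\phi_n(t))$ is a function of the class-specific counts. It is $\mathcal F_n$-measurable and has mean zero. Its variance is
$$\lambda\,\mathbb E\int(\phi_n(s)-\phi_n(s+Y))^2\,\mathrm ds\le\frac{8\lambda}{n}\,\mathbb E[\min(Y+1,n)^2]=O(1).$$
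By Lemma 7, suitable convex combinations tend to zero. Deleting a packet changes their limit to $1$ or $-1$. ∎

## V. Impossibility of Detection

By (P1), it suffices to hide an inserted packet in a conveniently chosen part of the traffic. We first treat a class of such substreams.

### A. Cell Processes

Divide time into cells $(ih,(i+1)h]$, $i\in\mathbb Z$. Let $\pi_0$ be a probability law on cell $0$, and let $\nu_0$ be a finite measure on pairs within that cell. Denote their translates to cell $i$ by $\pi_i$ and $\nu_i$. A *cell process* is a pair process $\zeta$ with intensity
$$\sum_i\nu_i+\sum_{i<j}\mu_{j-i}\,\pi_i\otimes\pi_j,$$
where $\mu_k\ge0$ and $\sum_k\mu_k<\infty$.

Write $\bar\mu_k=\sum_{j\ge k}\mu_j$. Let $\Gamma$ be the pair process with intensity $\nu_0$, and let $U,U'$ be independent with law $\pi_0$.

**Proposition 9.** *Let $1/4<a_1\le a_2<\infty$, $k_0\ge2$, and $\tau\in(0,1)$. There are $M<\infty$ and $\varepsilon>0$, depending only on these numbers, such that the conditions*

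- **(C1)** $a_1\le k\bar\mu_k\le a_2$ *for all* $k\ge k_0$,
- **(C2)** $\mu_1\ge M$,
- **(C3)** $d_{\rm TV}(\Gamma+\delta_U+\delta_{U'},\Gamma)\le\varepsilon$

*imply $d_{\rm TV}(\zeta+\delta_U,\zeta)\le\tau$ and $\zeta+\delta_U\ll\zeta$.*

Condition (C3) ensures that a typical cell reveals only the parity of the number of packets whose partners lie in other cells. Conditions (C1) and (C2) ensure that these parities reveal little about an insertion. We begin with the second point.

### B. Parities on a Fixed Graph

Let $H$ be a countable, locally finite multigraph without loops, with a distinguished vertex $0$. Let $b$ be a fair bit, and let $X_e$, $e\in H$, be Bernoulli$(q)$ bits with $0<q<1/2$. All these bits are independent. Define
$$S_i=b\,\mathbf 1\{i=0\}+\sum_{e\ni i}X_e\pmod2.\tag{3}$$
The following lemma is the comparison of [6], [7], adapted to vertex parities.

**Lemma 10.** *Open each edge of $H$ independently with probability $p=4q(1-q)$. Let $\theta_H$ be the probability that the open cluster of $0$ is infinite. Then $\mathbb E[\operatorname{Var}(b\mid S)]\ge\theta_H/4$.*

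*Proof.* We may assume that the component of $0$ in $H$ is infinite. Fix a finite vertex set $V\ni0$, and consider the edges that meet $V$. Given $b$, and independently of $X$, choose bits $(W_e)$ uniformly subject to
$$\sum_{e\ni i}W_e=b\,\mathbf 1\{i=0\}\pmod2,\qquad i\in V.$$
Flipping the bits along a path from $0$ to its first exit from $V$ is a bijection between the solutions for $b=0$ and those for $b=1$. In particular, solutions exist in both cases.

The observations $O_e=W_e+X_e\pmod2$ determine $(S_i)_{i\in V}$. Replace them one at a time by observations $O'_e$, which are independently erased with probability $p$ and otherwise equal $W_e$. We claim that no replacement increases the expected conditional variance of $b$.

To see this, condition on the current observations at all other edges, and let $v$ be the conditional variance of $W_e$. The conditional mean of $b$ given $W_e$ is affine in $W_e$, with some slope $\alpha$. An observation $O\in\{O_e,O'_e\}$ therefore reduces the expected variance of $b$ by $\alpha^2\operatorname{Var}(\mathbb E[W_e\mid O])$.

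We have $\operatorname{Cov}(W_e,O_e)=(1-2q)v$ and $\operatorname{Var}(O_e)\ge v$. Since $O_e$ is binary,
$$\operatorname{Var}(\mathbb E[W_e\mid O_e])=\frac{(1-2q)^2v^2}{\operatorname{Var}(O_e)}\le(1-p)v=\operatorname{Var}(\mathbb E[W_e\mid O'_e]).$$
This proves the claim.

After all replacements, suppose that erased edges join $0$ to $V^c$. Flipping $W$ along such a path changes $b$ and preserves the observations. The conditional variance of $b$ is then $1/4$. This event has probability at least $\theta_H$, so
$$\mathbb E[\operatorname{Var}(b\mid(S_i)_{i\in V})]\ge\theta_H/4.$$
Let $V$ increase to the whole vertex set and apply martingale convergence. ∎

### C. The Auxiliary Graph

Fix $q\in(0,1/2)$ with $4(1-q)a_1>1$. Between integers $i<j$, independently place a Poisson$(\mu_{j-i}/q)$ number of *candidate* edges of length $j-i$.

Given integer scales $k_0\le K_0<K_1<\cdots$, a candidate has *level $n$* if its length lies in $(K_n,K_{n+1}]$. Candidates of length at most $K_0$ have no level. Given also an integer $d$, we *retain* the following candidates:

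- for each $i$, the first $d$ candidates between $i$ and $i+1$, or all of them if there are fewer;
- for each $n$, every candidate of level $n$ that shares no endpoint with another candidate of level at most $n$.

No two retained edges of the second kind share an endpoint. The retained graph therefore has degree at most $2d+1$.

Finally, independently call each vertex *masked* with probability $1-\varepsilon'$. Let $H$ be the graph on $\mathbb Z$ formed by the retained edges whose endpoints are both masked.

**Lemma 11.** *The scales and the constants $d,M,\varepsilon'>0$ can be chosen, depending only on $a_1,a_2,k_0,q,\tau$, so that (C1) and (C2) imply $\mathbb E[\theta_H]\ge1-\tau^2$.*

*Proof.* See the Appendix. ∎

### D. Proof of Proposition 9

Take the parameters of Lemma 11 and set $\varepsilon=\varepsilon'/(d+1)$. Let $b$ be a fair bit. We construct the observation $Z=\zeta+b\,\delta_U$ from the auxiliary graph.

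Give each candidate an independent Bernoulli$(q)$ bit $X_e$. By Poisson thinning, the candidates with $X_e=1$ can serve as the pairs that join distinct cells. Put
$$D_i=b\,\mathbf 1\{i=0\}+\sum_{e\ni i,\ e\text{ retained}}X_e\le2d+2.$$
Let $Q_k$ be the law of $\Gamma$ plus $k$ independent points with law $\pi_0$. To obtain $Z$, fill each cell $i$ independently according to the translate of $Q_{D_i}$. Then add the endpoints of the nonretained edges with $X_e=1$, with positions sampled independently from the laws $\pi_i$.

By (C3), $d_{\rm TV}(Q_k,Q_{k+2})\le\varepsilon$ for every $k$. The minimum of the measures $Q_0,Q_2,\ldots,Q_{2d+2}$ thus has mass at least $1-(d+1)\varepsilon$. The same holds for $Q_1,Q_3,\ldots,Q_{2d+1}$. Hence there are probability laws $Q^*_0,Q^*_1$ and $Q'_k$ with
$$Q_k=(1-\varepsilon')Q^*_{k\bmod2}+\varepsilon'Q'_k,\qquad0\le k\le2d+2.$$
We fill masked cells from the first component and unmasked cells from the second.

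Condition on the candidates and masks, which are independent of $b$, and suppose that $0$ is masked. Define $S$ by (3) on $H$. At a masked cell, the parity of $D_i$ is determined by $S_i$ and the bits of edges outside $H$. At an unmasked cell, those bits determine $D_i$ itself.

Thus $Z$ is a function of $S$ and of randomness independent of $(b,S)$. If $0$ is unmasked, then $\theta_H=0$. Lemmas 10 and 11 now give
$$\mathbb E[\operatorname{Var}(b\mid Z)]\ge\tfrac14\mathbb E[\theta_H]\ge\tfrac14(1-\tau^2).$$
By the Cauchy–Schwarz inequality,
$$d_{\rm TV}(\zeta+\delta_U,\zeta)=\mathbb E\big|2\mathbb E[b\mid Z]-1\big|\le\big(1-4\mathbb E[\operatorname{Var}(b\mid Z)]\big)^{1/2}\le\tau.$$
In particular, the two laws are not singular. By (C1), infinitely many $\mu_j$ are positive, so Lemma 6 gives $\zeta+\delta_U\ll\zeta$. ∎

### E. Slot Counts: Proof of Theorem 2

Choose $t_0>0$, $\alpha_1>1/4$, and $\alpha_2<\infty$ such that $\alpha_1\le t\Lambda(t,\infty)\le\alpha_2$ for $t\ge t_0$.

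Consider the substream obtained by replacing $\lambda F$ with $\Lambda$. Its record is a cell process with $h=\Delta$, $\pi_0=\delta_\Delta$, and $\nu_0=\mu_0\delta_{(\Delta,\Delta)}$, where
$$\mu_0=\int_0^\Delta\Lambda[0,t]\,\mathrm dt,\qquad\bar\mu_k=\int_{(k-1)\Delta}^{k\Delta}\Lambda(t,\infty)\,\mathrm dt\quad(k\ge1).$$
For $\Delta\ge t_0$, condition (C1) holds with $a_1=\alpha_1$, $a_2=2\alpha_2$, and $k_0=2$. These constants do not depend on $\Delta$. Moreover, as $\Delta\to\infty$,
$$\mu_1\ge\alpha_1\log(\Delta/t_0)-\alpha_2\to\infty,\qquad\mu_0\to\infty.$$

For a Poisson variable $N$ with mean $x$, put
$$\omega(x)=d_{\rm TV}(N+1,N)=\max_k\mathbb P(N=k).$$
This tends to zero as $x\to\infty$, and the distance in (C3) equals $\omega(\mu_0)$. For each $\tau$, Proposition 9 therefore applies for all large $\Delta$. Property (P1) and Lemma 5 complete the proof. ∎

### F. Exact Timestamps: Proofs of Theorem 3 and Corollary 4

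*Proof of Theorem 3, part 1.* Take $M,\varepsilon$ from Proposition 9 with $a_1=1$, $a_2=2$, $k_0=2$, and $\tau=1/2$. Fix $a^*\ge9\max(M,1)$ with $\omega(a^*/2)\le\varepsilon/2$. By hypothesis, $\lambda f(t)\ge a^*/t^2$ for all $t\ge t_0$, for some $t_0>0$.

For $L\ge t_0$, take $h=2L$ and let $\pi_0$ be uniform on $(0,L]$. Points drawn from $\pi_i$ and $\pi_{i+k}$, $k\ge1$, are at a distance between $L$ and $3kL$. The pair intensity there is at least $a^*/(9k^2L^2)$. We may therefore take $\mu_1=a^*/9$ and $\mu_k=k^{-2}$ for $k\ge2$. Then (C1) and (C2) hold.

Let $\nu_0$ have density $a^*/L^2$ on $\{(s,t):s>0,\ s+t_0\le t\le L\}$. The resulting cell process has intensity at most that of $\xi$.

Extending $\nu_0$ to the whole triangle $0<s\le t\le L$ adds mass at most $a^*t_0/L$. After this extension, $\Gamma$ consists of $2N$ independent uniform points, where $N$ is Poisson with mean $a^*/2$. The distance in (C3) is thus at most
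$$\omega(a^*/2)+2a^*t_0/L,$$
which is at most $\varepsilon$ for large $L$. Apply Proposition 9, (P1), and Lemma 5. ∎

*Proof of Theorem 3, part 2.* Take $h=1$ and let $\pi_0$ be uniform on $(0,1]$. Let $\nu_0$ have density $w$ on $0<s\le t\le1$. Put
$$\mu_1=w,\qquad\mu_2=0,\qquad\mu_k=\frac a{(k+1)^2}\quad(k\ge3).$$
This cell process has intensity at most that of $\xi$. Since $k\bar\mu_k\to a>1/4$, condition (C1) holds with constants independent of $w$. The distance in (C3) is $\omega(w/2)$. Hence (C2) and (C3) hold for large $w$, and we conclude as before. ∎

*Proof of Corollary 4.* Since $f$ is eventually positive, Lemma 6 applies to $\xi^\Delta$. For $\Delta>0$, take $h=U=\Delta$. For $\Delta=0$, take $h=1$ and $U$ uniform on $(0,1]$.

By Lemma 5, at each rate a loss is either detectable or undetectable. By (P1), undetectability persists when $\lambda$ increases. This defines $\lambda_*(\Delta)$. The bounds follow from Theorems 1 and 3, and the limit follows from Theorems 1 and 2. ∎

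## VI. Conclusion

The pairing in a triggered stream acts as a parity check, and this check can remain observable even when infinitely many packets are pending. For delay tails asymptotic to $c/t$, it is observable at every slot length if $\lambda c<1/4$, and it is unobservable for long slots if $\lambda c>1/4$. With class labels, no such transition occurs for these tails.

Two questions remain open. The first is the boundary case $\lambda c=1/4$. The second is whether exact timestamps can ever raise the threshold for a density asymptotic to $c/t^2$. We conjecture that they cannot, and that Theorem 3 holds with $a^*=1/4$.

## Appendix: Proof of Lemma 11

We follow the overlapping-block scheme of [9]. In addition, we keep track of the vertices that can still accept a long edge, and we use only the tail bounds (C1).

**Setup.** Open every candidate independently with probability $p=4q(1-q)$. The number of open candidates between $i<j$ is Poisson with mean $\beta\mu_{j-i}$, where $\beta=4(1-q)$. Choose $0<\eta<\min(1/2,\tau^2)$ so that
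$$\gamma:=\beta(a_1-2\eta a_2)>1.$$
Constants denoted by $A$ depend only on $a_1,a_2,q,\eta$.

For integers $R\ge2$, $C_0\ge\max\{8,2(R+5)/\eta\}$, and $K_0\ge k_0$, to be fixed below, put
$$C_n=2^nC_0,\qquad K_{n+1}=C_nK_n,\qquad\eta_0=0,\qquad\eta_{n+1}=\eta_n+\frac{R+5}{C_n}.$$
Then $\eta_n\le\eta$ for all $n$.

A vertex is *$n$-free* if it meets no candidate of level less than $n$. Let $H_n$ consist of the open edges of $H$ of length at most $K_n$. An interval of $2K_n$ vertices is *$n$-good* if all but at most $\eta_nK_n$ of its vertices are $n$-free and belong to one component of $H_n$ restricted to that interval. We call this its *main component*. All vertices of a main component are masked.

Let $z_n$ be the probability that such an interval is not $n$-good. Goodness depends only on the masks in the interval and on the candidates of length at most $K_n$ that meet it, with their open or closed states. Intervals at distance greater than $K_n$ are therefore good independently.

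**One renormalization step.** Write $K=K_n$ and $C=C_n$. Consider the integer intervals
$$I=[0,2CK),\qquad B_i=[iK,(i+1)K),\qquad I_i=B_i\cup B_{i+1}\quad(0\le i\le2C-2).$$
If $I_i$ and $I_{i+1}$ are $n$-good, their main components intersect, because $2\eta<1$.

We exclude two events. The first is that more than $K$ vertices of $I$ meet a candidate of level $n$, or that some vertex of $I$ meets two such candidates. The number of these candidates at a vertex is Poisson with mean at most $2a_2/(qK)$. By Markov's inequality and a union bound, this event has probability at most $AC/K$.

The second is that two intervals $I_i,I_j$ with $|i-j|\ge3$ are both not $n$-good. By independence, its probability is at most $2C^2z_n^2$.

Suppose that neither event occurs. Then at most $K$ of the $n$-free vertices in $I$ fail to be $(n+1)$-free. The intervals $I_0,I_2,\ldots,I_{2C-2}$ tile $I$. Hence $I$ is $(n+1)$-good if every $I_i$ is $n$-good.

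Otherwise, let $i$ be the first index for which $I_i$ is not $n$-good. Every $I_j$ with $j<i$ or $j\ge i+3$ is $n$-good. Let $L$ and $L'$ be the sets of $n$-free vertices in the main components of these two groups of intervals. Each set lies in one component of $H_n$ restricted to $I$. Put $r=\min(i,2C-4-i)$.

If $r<R$, one of the two sets misses at most $C\eta_nK+(R+3)K$ vertices of $I$. Then $I$ is $(n+1)$-good.

If $r\ge R$, the union $L\cup L'$ misses at most $C\eta_nK+4K$ vertices. It then suffices that an open candidate of level $n$ joins $L$ to $L'$. Such a candidate belongs to $H_{n+1}$, because its endpoints are masked, are $n$-free, and meet no other candidate of level $n$.

**Crossing the defect.** In the last case, put $s=\lfloor r/2\rfloor$ and
$$J=\bigcup_{j=0}^{s-1}B_{i-j},\qquad J'=\bigcup_{j=0}^{s-1}B_{i+3+j}.$$
All edges between $J$ and $J'$ have level $n$, since their lengths lie between $2K$ and $(2s+2)K\le CK$. For $x\in B_{i-j}$, condition (C1) gives
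$$\sum_{y\in J'}\mu_{y-x}=\bar\mu_{(i+3)K-x}-\bar\mu_{(i+3+s)K-x}\ge\frac{a_1}{(j+3)K}-\frac{a_2}{sK}.$$
Each block of $J\cup J'$ has at most $\eta K$ vertices outside $L\cup L'$. A vertex in $B_{i-j}$ or $B_{i+3+j}$ contributes at most $a_2/((j+2)K)$ to the sum of $\mu_{y-x}$ over $J\times J'$. Consequently,
$$\begin{aligned}
\sum_{x\in L\cap J}\ \sum_{y\in L'\cap J'}\mu_{y-x}
&\ge\sum_{j=0}^{s-1}\left(\frac{a_1}{j+3}-\frac{2\eta a_2}{j+2}\right)-a_2\\
&\ge(a_1-2\eta a_2)\log r-A.
\end{aligned}$$

The second excluded event, the index $i$, and the sets $L,L'$ are determined by the masks and the candidates of length at most $K$, with their states. Condition on these data only. The candidates of level $n$ are independent of them. The conditional probability that no open one joins $L$ to $L'$ is therefore at most $Ar^{-\gamma}$.

Each index is the first bad index with probability at most $z_n$, and each value of $r$ arises from at most two indices. Thus, for a fixed constant $A$,
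$$z_{n+1}\le\frac{AC_n}{K_n}+2C_n^2z_n^2+2Az_n\sum_{r\ge R}r^{-\gamma}.\tag{4}$$

**Choice of constants.** Since $\gamma>1$, we can choose $R$ with $2A\sum_{r\ge R}r^{-\gamma}\le1/16$. Next fix $C_0$ as above, and take $K_0\ge\max(k_0,256AC_0^3)$. Since $C_n\ge8$, we have $K_n\ge256AC_n^3$ for every $n$.

If $z_n\le1/(32C_n^2)$, then (4) gives
$$z_{n+1}\le\left(\frac1{256}+\frac1{512}+\frac1{512}\right)\frac1{C_n^2}=\frac1{32C_{n+1}^2}.$$
To start the induction, note that every vertex is $0$-free. An interval is $0$-good if all its vertices are masked and all neighbors are joined by open retained edges. By (C2),
$$z_0\le2K_0\Big(\varepsilon'+(1-p)^d+\mathbb P\big(\operatorname{Poisson}(M/q)<d\big)\Big).$$
Choose $d$ large, then $M$ large and $\varepsilon'$ small, so that this is at most $1/(32C_0^2)$. It follows that $z_n\to0$.

**The infinite cluster.** In an $n$-good interval, a fraction at least $1-\eta/2$ of the vertices lie in an open cluster of size at least $K_n$. The construction is translation invariant, so
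$$\mathbb P(\text{the open cluster of }0\text{ in }H\text{ has at least }K_n\text{ vertices})\ge(1-z_n)(1-\eta/2).$$
Letting $n\to\infty$ gives $\mathbb E[\theta_H]\ge1-\eta/2\ge1-\tau^2$. ∎
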